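# A short proof of the boundedness of the Du Bois-Reymond type subgradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an extended valued Lagrangian whose effective domain is independent of time and star-shaped in the velocity, with velocities constrained to a cone. Bettiol, De Marco and Mariconda proved two bounds for its Du Bois-Reymond type subgradients. These are bounded above at large velocities if the Lagrangian is bounded below and its finite values on a set enclosing the origin are bounded. They are bounded below at velocities in a ball, well-inside the domain, if the Lagrangian is bounded on the well-inside sets with velocities in a larger ball. We derive both claims from one scalar inequality, with no preparatory lemma. The proof gives explicit constants, which are optimal. We also show that the application to the Lavrentiev gap, for nonnegative autonomous radially convex Lagrangians with one prescribed endpoint, needs no measurable selection.

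*MSC:* 49J45, 49N60.

*Keywords:* Du Bois-Reymond condition, radial convexity, effective domain, subdifferential, Lavrentiev phenomenon.

## 1. Introduction

Consider the energy

$$F(y)=\int_a^b\Lambda(s,y(s),y'(s))\,ds$$

of an absolutely continuous arc $y:[a,b]\to\mathbb R^n$. For a smooth Lagrangian, the Du Bois-Reymond (DBR) equation describes how $\Lambda-v\cdot\nabla_v\Lambda$ evolves along a minimizer. For a nonsmooth one, this quantity is replaced by a subgradient $P$ of $0<\mu\mapsto\mu\Lambda(s,y,v/\mu)$ at $\mu=1$, called a DBR type subgradient (see [2]).

The same number controls the cost of running through an arc at a different speed. It therefore appears when one excludes the Lavrentiev gap by means of Lipschitz reparametrizations, as in Cellina, Ferriero and Marchini [4] and Mariconda [6]. The arc need not then be a minimizer, so bounds on $P$ must come from $\Lambda$ itself.

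Such bounds were obtained by Mariconda [5, Proposition 4.24] and, without radial convexity, by Bettiol and Mariconda [3, Proposition 3.15 and Lemma 3.17]. The main result of Bettiol, De Marco and Mariconda [1, Theorem 4.3] refines them in two ways. In the hypothesis for the upper bound, any set enclosing the origin may replace a ball. For the lower bound, the distance to the complement of the domain may be measured with any metric in a family indexed by equivalence relations.

The aim of this paper is a simpler proof of that theorem in its full generality. It rests on the implication

$$\Lambda(s,y,v)\ge m,\quad \Lambda(s,y,tv)\le M\quad\Longrightarrow\quad(1-t)(P-m)\le M-m, \tag{1.1}$$

valid for all $t>0$. A value $t<1$ gives the upper bound, and a value $t>1$ gives the lower bound.

The earlier proofs are also elementary, and we keep their idea of testing the subgradient inequality at a second point of the ray through $v$. Our test points are essentially those of [1], and the substitution $t=1/\mu$ occurs in [3, Remark 3.1] and [1, Proposition 2.2]. The simplification is twofold.

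- In [1] each claim has its own chain of estimates, in which the two values of $\Lambda$ are bounded separately. In [3] one first bounds an auxiliary radial slope, and the upper bound uses two test points. Here, once $P$ is measured from the level $m$, each claim is a division of (1.1) by $1-t$. This also gives the best constants.
- In [1] the lower bound depends on three preliminary results: the modified distance is a metric, the distance to a set satisfies a triangle inequality, and that distance is controlled under dilations (Proposition 3.2, Lemma 3.6 and Proposition 3.10 there). We replace them by the inclusion of one Euclidean ball in another.

Sections 2 and 3 contain the definitions. The theorem, its proof and the examples showing optimality are in Section 4. In Section 5 we recover the application given in [1, Proposition 5.1], without the measurable selection theorem used there.

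## 2. Notation and assumptions

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and $x^+=\max\{x,0\}$. We set $B_r=\{v\in\mathbb R^n:|v|\le r\}$. The open Euclidean ball of $\mathbb R^n\times\mathbb R^n$ with center $\omega$ and radius $\rho$ is $U(\omega,\rho)$.

### 2.2. Basic and structure assumptions

Let $\Lambda:[a,b]\times\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $\mathcal V\subseteq\mathbb R^n$. The following conditions from [1] are in force throughout.

- **(H1)** $\mathcal V$ is a cone: $tv\in\mathcal V$ for all $v\in\mathcal V$ and $t>0$.
- **(H2)** The set $\operatorname{Dom}(\Lambda)$ where $\Lambda$ is finite equals $[a,b]\times D$ for some $D\subseteq\mathbb R^n\times\mathbb R^n$.
- **(H3)** If $(y,v)\in D$ and $0<t\le1$, then $(y,tv)\in D$.

### 2.3. The DBR type subgradient

**Definition 2.1** (*DBR type subgradient*)**.** A real number $P$ is a DBR type subgradient of $\Lambda$ at $(s,y,v)\in\operatorname{Dom}(\Lambda)$ if

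$$\forall\mu>0\qquad \mu\,\Lambda\Big(s,y,\frac v\mu\Big)-\Lambda(s,y,v)\ge P(\mu-1).$$

Putting $\mu=1/t$ and multiplying by $t$, this reads

$$\forall t>0\qquad (1-t)P+t\,\Lambda(s,y,v)\le\Lambda(s,y,tv). \tag{2.1}$$

**Remark 2.2.** The *Radial Convexity Assumption* of [1] asks that, for a.e. $s$ and all $(y,v)\in D$ with $v\in\mathcal V$, the function $0<t\mapsto\Lambda(s,y,tv)$ be convex and have a subgradient $Q$ at $t=1$. Then $P=\Lambda(s,y,v)-Q$ satisfies (2.1). We use this assumption only in Section 5, to know that DBR type subgradients exist.

## 3. Admissible relations and well-inside subsets

**Definition 3.1** (*Admissible relations*)**.** An equivalence relation $\mathcal W$ on $\mathbb R^n\times\mathbb R^n$ is admissible if $(y,v)$ and $(y,tv)$ are equivalent for all $y,v$ and all $t>0$. This is the condition $\mathcal W\supseteq\mathcal W_0$ of [1].

**Definition 3.2** (*Well-inside subsets*)**.** Let $[\omega]$ denote the $\mathcal W$-class of $\omega$, and set

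$$\operatorname{dist}_{\mathcal W}(\omega,D^c):=\inf\{|\omega-\omega'|:\ \omega'\in[\omega]\setminus D\},\qquad\inf\emptyset=+\infty.$$

A set $E\subseteq D$ is well-inside $D$, written $E\Subset_{\mathcal W}D$, if this function has a positive lower bound on $E$.

By definition, for $\rho>0$,

$$\operatorname{dist}_{\mathcal W}(\omega,D^c)\ge\rho\iff[\omega]\cap U(\omega,\rho)\subseteq D. \tag{3.1}$$

In particular, such a point $\omega$ belongs to $D$.

## 4. Bounds for the DBR type subgradient

**Definition 4.1** (*Sets enclosing the origin*)**.** A set $A\subseteq\mathbb R^n$ encloses the origin if it is bounded and meets the ray $\{tv:t>0\}$ for every $v\ne0$.

**Theorem 4.2** (*Boundedness of the DBR type subgradient*)**.** *Assume (H1)–(H3). Let $\mathcal K\subseteq\mathbb R^n$ and let $\mathcal W$ be admissible. Let $P$ be any DBR type subgradient of $\Lambda$ at any point $(s,y,v)\in\operatorname{Dom}(\Lambda)$ with $y\in\mathcal K$ and $v\in\mathcal V$.*

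*(i) Suppose that there are real numbers $m\le M$ and a set $A$ enclosing the origin such that $\Lambda\ge m$ everywhere and*

$$\Lambda\le M\quad\text{on }\big([a,b]\times\mathcal K\times(A\cap\mathcal V)\big)\cap\operatorname{Dom}(\Lambda).$$

*Let $r>r_{\mathcal K}:=\sup\{|w|:w\in A\cap\mathcal V\}$, where $\sup\emptyset=0$. If $|v|\ge r$, then*

$$P\le m+(M-m)\frac{r}{r-r_{\mathcal K}}. \tag{4.1}$$

*(ii) Suppose that, for some $\lambda_{\mathcal K}>0$, $\Lambda$ is bounded on $[a,b]\times E$ whenever $E\subseteq\mathcal K\times(B_{\lambda_{\mathcal K}}\cap\mathcal V)$ and $E\Subset_{\mathcal W}D$. Let $0<\lambda<\lambda_{\mathcal K}$ and $\rho>0$. Choose real numbers $m,M$ with $m\le\Lambda\le M$ on $[a,b]\times E_\rho$, where $E_\rho$ is the well-inside set*

$$E_\rho:=\{\omega\in\mathcal K\times(B_{\lambda_{\mathcal K}}\cap\mathcal V):\ \operatorname{dist}_{\mathcal W}(\omega,D^c)\ge\rho/2\}.$$

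*If $|v|\le\lambda$ and $\operatorname{dist}_{\mathcal W}((y,v),D^c)\ge\rho$, then*

$$P\ge m-(M-m)\frac\lambda\varepsilon,\qquad\varepsilon:=\min\Big\{\frac\rho2,\ \lambda_{\mathcal K}-\lambda\Big\}. \tag{4.2}$$

The right-hand sides of (4.1) and (4.2) are finite and independent of $(s,y,v)$. Taking the supremum in (i) and the infimum in (ii) gives the two claims of [1, Theorem 4.3].

**Proof.** If $\Lambda(s,y,v)\ge m$ and $\Lambda(s,y,tv)\le M$, then (2.1) gives $(1-t)P+tm\le M$, that is,

$$(1-t)(P-m)\le M-m. \tag{4.3}$$

(i) Choose $t>0$ with $tv\in A$. Since $tv\in\mathcal V$, we have $t\le r_{\mathcal K}/r<1$, and so $(y,tv)\in D$ by (H3). Hence (4.3) holds. Dividing it by $1-t\ge1-r_{\mathcal K}/r>0$ gives (4.1).

(ii) Choose $t=1+\varepsilon/\lambda$. Then $|tv-v|\le\varepsilon$, so that

$$tv\in B_{\lambda_{\mathcal K}}\cap\mathcal V,\qquad U\big((y,tv),\rho/2\big)\subseteq U\big((y,v),\rho\big).$$

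The points $(y,v)$ and $(y,tv)$ have the same class, so by (3.1) both lie in $E_\rho$. Hence (4.3) holds. Dividing it by $1-t=-\varepsilon/\lambda<0$ gives (4.2). □

**Remark 4.3.** The statement in [1] also assumes radial convexity and the boundedness of $\mathcal K$. Neither is needed above. Claim (ii) does not use (H3), and it uses the boundedness hypothesis only for the set $E_\rho$.

**Example 4.4** (*The constants are optimal*)**.** Let $m\le M$, $\mathcal V=\mathbb R^n$ and $\mathcal K=\{0\}$. Both Lagrangians below satisfy (H2), (H3) and the Radial Convexity Assumption.

1. Given $0<r_{\mathcal K}<r$, take $A=\partial B_{r_{\mathcal K}}$ and
$$\Lambda(v)=m+(M-m)\frac{(r-|v|)^+}{r-r_{\mathcal K}}.$$
Then $\Lambda\ge m$, and $\Lambda=M$ on $A$. If $|v|=r$, the right-hand side of (4.1) satisfies (2.1), because $1-t\le(1-t)^+$. Thus equality occurs in (4.1).

2. Given $0<\lambda<\lambda_{\mathcal K}$ and $\rho>0$, let $\varepsilon$ be as in (4.2), let $\mathcal W$ have a single class, and take
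$$\Lambda(v)=\begin{cases}m+(M-m)\dfrac{(|v|-\lambda)^+}{\varepsilon}&\text{if }|v|<\lambda+\rho,\\ +\infty&\text{otherwise.}\end{cases}$$
This function is bounded on its domain, and $m\le\Lambda\le M$ on $E_\rho=\mathcal K\times B_{\lambda+\varepsilon}$. If $|v|=\lambda$, then $(0,v)$ is at distance $\rho$ from $D^c$. There the right-hand side of (4.2) satisfies (2.1), because $t-1\le(t-1)^+$. Thus equality occurs in (4.2).

## 5. Non-occurrence of the Lavrentiev gap with one prescribed endpoint

We now recover [1, Proposition 5.1], using the same reparametrization as there. The proof in [1] integrates a DBR type subgradient along an arc, and for this it needs a Borel selection [1, Proposition 2.6]. That step disappears if the subgradient is bounded before integrating.

**Proposition 5.1.** *Let $\Lambda=\Lambda(y,v)\ge0$ be autonomous and Borel, and assume (H1)–(H3) and the Radial Convexity Assumption. Let $y$ be absolutely continuous, with $y'\in\mathcal V$ a.e. and $F(y)<+\infty$. Suppose that $\Lambda$ is bounded on $\big(y([a,b])\times(A\cap\mathcal V)\big)\cap D$ for some set $A$ enclosing the origin. Then there are Lipschitz arcs $y_k$ such that:*

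1. *$y_k(a)=y(a)$, $y_k([a,b])\subseteq y([a,b])$, and $y_k'\in\mathcal V$ a.e.;*
2. *$\limsup_kF(y_k)\le F(y)$;*
3. *$y_k'\to y'$ in $L^1$ and $y_k\to y$ uniformly.*

**Proof.** Let $M\ge0$ bound $\Lambda$ on the given set, and let $\mathcal K=y([a,b])$. For integers $k>2r_{\mathcal K}$, put

$$t_k:=\max\Big\{1,\frac{|y'|}k\Big\},\qquad w_k:=\frac{y'}{t_k},\qquad\delta_k:=\int_a^b(t_k-1)\,ds\le\frac{\|y'\|_1}k.$$

For a.e. $s$ we have $w_k(s)\in\mathcal V$ and $(y(s),w_k(s))\in D$, by (H1) and (H3). Fix such an $s$. If $t_k(s)>1$, then $|w_k(s)|=k$. A DBR type subgradient at $(y(s),w_k(s))$ exists by Remark 2.2, and it is at most $2M$ by (4.1) with $m=0$ and $r=k$. So (2.1) with $t=t_k(s)$ yields

$$t_k(s)\,\Lambda(y(s),w_k(s))\le\Lambda(y(s),y'(s))+2M\,(t_k(s)-1). \tag{5.1}$$

This also holds, trivially, if $t_k(s)=1$. No subgradient appears in (5.1), and both sides are measurable in $s$.

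Let $\varphi_k(s)=a+\int_a^st_k$, and let $\psi_k$ be the restriction of $\varphi_k^{-1}$ to $[a,b]$. Then $0\le\tau-\psi_k(\tau)\le\delta_k$ on $[a,b]$. Define $y_k=y\circ\psi_k$. Changing variables by $\varphi_k$, we find

$$\int_a^\tau w_k\circ\psi_k=\int_a^{\psi_k(\tau)}y'=y_k(\tau)-y(a).$$

Hence $y_k$ is $k$-Lipschitz and $y_k'=w_k\circ\psi_k$ a.e. Since $\varphi_k$ maps null sets to null sets, Claim 1 follows. The same change of variables, together with $\Lambda\ge0$ and (5.1), gives Claim 2:

$$F(y_k)=\int_a^{\psi_k(b)}t_k\,\Lambda(y,w_k)\,ds\le F(y)+2M\delta_k.$$

Finally, the linear operators $T_kf:=(f/t_k)\circ\psi_k$ on $L^1([a,b];\mathbb R^n)$ satisfy $\|T_kf\|_1=\int_a^{\psi_k(b)}|f|\le\|f\|_1$. For continuous $f$,

$$\|T_kf-f\|_1\le\|f\|_\infty\big(b-\psi_k(b)\big)+\|f\circ\psi_k-f\|_1\to0.$$

By density, $T_kf\to f$ for every $f\in L^1$. In particular $y_k'=T_ky'\to y'$ in $L^1$, and uniform convergence follows from $y_k(a)=y(a)$. □

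**Remark 5.2.** By Claim 1, the arcs $y_k$ satisfy any state constraint $y([a,b])\subseteq\Delta$ that $y$ satisfies. Consider the problem with a prescribed initial point, state constraint $\Delta$ and velocities in $\mathcal V$. If the hypotheses of Proposition 5.1 hold for each of its admissible arcs of finite energy, then the infima of $F$ over Lipschitz and over absolutely continuous admissible arcs coincide. Problems with two prescribed endpoints need further hypotheses and are not treated here; see [6] and [1, Section 5.2].
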